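# Learning from Arbitrary Instance-Dependent Noise with Discrepant Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Labels are often scarce, and their errors often depend on the instance. One noisy label per instance does not determine the Bayes classifier, so existing guarantees restrict the noise or ask for repeated labels. We show that the noise can be left unmodelled when the data come from several populations that share an annotation process. The populations may differ by an arbitrary covariate shift combined with an unknown label shift. With $K$ classes, $K+1$ populations and their class-priors generically identify the clean posterior and the entire instance-dependent transition matrix, while $K$ populations do not. For one-sided noise the threshold is two populations. We also determine how much unlabeled data are worth. Suppose each population supplies $m$ instances from a domain of size $N$, of which $n$ have noisy labels, and there are $2^d$ candidate posteriors, with $\log n\le d\le N/5$. Under non-degeneracy conditions, the minimax excess risk is of order
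$$\min\Big\{1,\ \sqrt{d/n}+(d/n)^{\frac1{r+1}}(N/m)^{\frac r{r+1}}\Big\},$$
where $r=1$ for one-sided noise and $r=K$ otherwise.

**Index Terms**—weakly supervised learning, instance-dependent noise, semi-supervised learning, identifiability, minimax rates.

## 1 Introduction

Supervised learning works well when labels are plentiful and correct, and in many applications they are neither. A screening programme stores more images than its doctors can read, and their mistakes concentrate on the difficult images. Zhang, Zhao, Jiang and Zhou [1] call this problem *learning from incomplete and inaccurate supervision*. They propose using unlabeled data and class-priors to repair instance-dependent label noise.

It has remained unclear when such a repair is possible. With one population it is impossible without further assumptions, even for one-sided noise (Theorem 3). With several populations that share their class-conditional distributions, as in the second setting of [1], the unlabeled data and class-priors already determine the Bayes classifier [2]. The labels are then dispensable. The assumption is also strong, since patients with the same diagnosis must look alike in every community.

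In this paper, the populations may have unrelated instance distributions on a common support. We assume that their log-odds differ by unknown constants, as in a multi-site regression with site intercepts, and that they share one annotation process. The noise may be an arbitrarily irregular function of the instance.

The main idea is as follows. At each instance, the clean posterior of one population is a linear combination of those of the others, and the coefficients are a fixed linear image of that posterior. Label noise acts linearly, so it leaves these coefficients unchanged. The unknown noise function is thereby replaced by one unknown constant matrix, which the class-priors determine. Unlabeled data align the populations, so that the linear relation can be tested without estimating the noise.

Our contributions are the following.

1. We find the number of populations needed to identify instance-dependent noise from single labels: two for one-sided noise and $K+1$ in general.
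2. We give a learner whose excess risk has no term for the complexity of the noise. For binary logistic models, we give a polynomial-time version.
3. We determine the minimax rate on finite domains. Up to constants, excess risk $\varepsilon$ requires exactly $n\gtrsim d/\varepsilon^2$ and $nm^r\gtrsim dN^r/\varepsilon^{r+1}$.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4, 5 and 6 treat identification, learning and optimality, and Section 7 concludes. The longer proofs are in the supplemental material at the end.

## 2 Related Work

Class-conditional noise with known rates can be removed by correcting the loss [3]. Guarantees for instance-dependent noise restrict its form, for example by tying it to the decision boundary [4] or to a few parts of the instance [5]. Liu, Cheng and Zhang [6] show that identification at a single instance requires three independent noisy labels. Their single-label results assume that the transition matrix is shared within neighbourhoods or groups. The weights in [1] are estimated from pseudo-labels. In the one-sided case, those come from treating the observed positives as a sample of all positives, which is biased under instance-dependent noise.

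Our relation between populations is the *factorizable joint shift* of He, Yang and Wang [7], analysed by Tasche [8]. Both works assume clean source labels. Using several populations against misclassification is a classical idea. Hui and Walter [9] use two populations and two tests. Lewbel uses a continuous excluded regressor for a misclassified binary outcome [10], and a three-valued instrument for a misclassified treatment [11]. Our binary model has the algebraic form of a Rasch model with guessing and slipping, and Maris and Bechger [12] observed a related global ambiguity in the case of guessing. Under pure label shift, a linear relation between class and population posteriors is used in [13]. To our knowledge, the multiclass threshold and the calibration by class-priors given here are new.

Robins and Ritov [14] showed that known sampling weights can compensate for an irregular nuisance function. Ben-David and Urner [15] showed that unlabeled data can absorb a cost that grows with the domain size. The closest rate is that of Zeng et al. [16], who estimate a homogeneous treatment effect over $N$ strata with squared error $1/n+N/n^2$. This has the form of our rate when $r=d=1$ and $m=n$. Our estimator adapts minimax estimation of conditional moment models [17]. Our lower bound combines Assouad's method with moment matching, as used in [16], [18].

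## 3 Preliminary

We first describe the noise and then the populations. Throughout, $\|\cdot\|$ is the entrywise $\ell_1$ norm.

### 3.1 Inaccurate Supervision

The clean label $y$ and the noisy label $\hat y$ lie in $\{1,\dots,K\}$. We treat two cases together.

- **General noise.** Here $K\ge2$, and we put $r=K$.
- **One-sided noise.** Here $K=2$ and class 2 is never reported as class 1. We put $r=1$.

The noise is described by the $r\times r$ matrix
$$T_{ak}(x)=\Pr[\hat y=a\mid y=k,x],\qquad a,k\le r.$$
For one-sided noise this is the scalar $1-h_P(x)$, where $h_P$ is the hardness of [1]. We assume that $T$ is measurable and that each $T(x)$ is invertible. Let $z=(\mathbb 1[\hat y=a])_{a\le r}$.

### 3.2 Discrepant Incomplete Supervisions

There are populations $j=0,\dots,r$ with mutually absolutely continuous instance distributions $D_j$. We write $\mathbb E_j$ for expectation in population $j$, and $\sigma_j=dD_0/dD_j$. Population 0 has a clean posterior $\eta(x)$ with positive entries, and
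$$\Pr\nolimits_j[y=k\mid x]=\frac{t_{jk}\,\eta_k(x)}{\langle t_j,\eta(x)\rangle}.\tag{1}$$
The *shift vectors* $t_j\in(0,\infty)^K$ are unknown, except that $t_0=\mathbf 1$. They are in *general position*, meaning that any $K$ of them are linearly independent. Shared class-conditionals are the special case $dD_j/dD_0\propto\langle t_j,\eta\rangle$.

All populations have the same noise $T$. Let $q_j(x)$ consist of the first $r$ coordinates of (1). Then
$$u_j(x):=\mathbb E_j[z\mid x]=T(x)q_j(x).$$

The learner knows the class-priors $\theta_{jk}=\Pr_j[y=k]$. It receives $m$ independent instances from each population, and the first $n\le m$ of them carry noisy labels. The risk is $R(g)=\Pr_0[g(x)\ne y]$, and $g^*$ is the Bayes classifier.

## 4 Identification from Incomplete and Inaccurate Supervision

In this section, the observable quantities $D_j$, $u_j$ and $\theta_j$ are known exactly. We first cancel the noise and then remove the remaining ambiguity with the class-priors.

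### 4.1 Cancelling the Noise across Populations

**Definition 1** (Shift Matrix). The shift matrix $S\in\mathbb R^{r\times K}$ has rows $\lambda_1t_1,\dots,\lambda_rt_r$, where the scalars $\lambda_j$ make each of the first $r$ columns sum to one. Put $\rho(x)=S\eta(x)$.

By general position, the $\lambda_j$ exist, are unique and are nonzero. Let $\mathcal S$ be the set of possible shift matrices. For general noise, these are the invertible matrices with unit column sums in which each row is strictly positive or strictly negative. For one-sided noise, they are the rows $(1,s)$ with $0<s\ne1$.

**Theorem 1.** *The vector $\rho(x)$ is the unique solution of*
$$u_0(x)=\sum_{j=1}^r\rho_j(x)\,u_j(x).\tag{2}$$

*Proof.* Let $H=[q_1,\dots,q_r]$. By (1),
$$H_{kj}=\eta_kS_{jk}/\rho_j.\tag{3}$$
Hence $(H\rho)_k=\eta_k\sum_jS_{jk}=\eta_k$ for $k\le r$, that is, $H\rho=q_0$. Multiplying by $T$ gives (2). The leading $r\times r$ block of $S$ is invertible, so $H$ and $TH$ are invertible. This gives uniqueness. □

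**Remark 1.** The observable function $\rho=S\eta$ has the form of a posterior under *instance-independent* noise, with a possibly signed matrix $S$. The proof even allows the annotator to be systematically wrong on an unknown part of the domain.

**Rewrite True Risk.** For two classes, Theorem 1 yields an unbiased loss. Let $(s_1,s_2)$ be the first row of $S$. For a bounded loss $\ell$, write $\ell_k=\ell(g(x),k)$. Put $\kappa=u_{11}-u_{21}=\det T\det H$. For one-sided noise, read $u_{21}=0$ and omit the last term below.

**Corollary 1.** *If $K=2$, then*
$$\begin{aligned}(s_1-s_2)\,\mathbb E_0[\kappa(x)\ell(g(x),y)]={}&\mathbb E_0[z_1(\ell_1-\ell_2)]+\mathbb E_1[\sigma_1z_1(s_1\ell_2-s_2\ell_1)]\\&+\mathbb E_2[\sigma_2z_1((1-s_1)\ell_2-(1-s_2)\ell_1)].\end{aligned}\tag{4}$$

*Proof.* By (2), $u_{01}-u_{21}=(s_1\eta_1+s_2\eta_2)\kappa$. Therefore
$$(s_1-s_2)\kappa\eta_1=u_{01}-s_2u_{11}-(1-s_2)u_{21},$$
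$$(s_1-s_2)\kappa\eta_2=s_1u_{11}+(1-s_1)u_{21}-u_{01}.$$
Multiply these by $\ell_1$ and $\ell_2$, add, and integrate against $D_0=\sigma_jD_j$. □

### 4.2 Recovering $S$ via Class-Priors

For $S'\in\mathcal S$, define
$$W(S')_{kj}=\theta_{jk}/S'_{jk},\qquad \Phi(S')=\big(S'\theta_0,\ S'W(S')\big).$$
The learner knows the map $\Phi$. By (1), $\mathbb E_j[\eta_k/\rho_j]=\theta_{jk}/S_{jk}$. Its value at the true matrix is therefore observable:
$$\Phi(S)=\big(\mathbb E_0[\rho],\ \mathbb E_1[\rho/\rho_1],\dots,\mathbb E_r[\rho/\rho_r]\big).\tag{5}$$
Also define $\Delta_{kj}=\theta_{jk}/S_{jk}-\theta_{0k}/(S\theta_0)_j$. This matrix vanishes when the class-conditionals are shared.

**Theorem 2** (Identification). *Suppose that one of the following holds:*

1. *the noise is one-sided;*
2. *the noise is general and $\Delta=0$;*
3. *the noise is general and $(S,\theta_0,\dots,\theta_K)$ lies outside a fixed Lebesgue-null set.*

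*Then every model of Section 3 with the same type of noise and the same $(D_j,u_j,\theta_j)_{j\le r}$ has the same $S$, and almost everywhere the same $\eta$ and $T$.*

The proof is in Supplement A. The null set concerns only finitely many parameters and places no condition on $T$. For one-sided noise, the solution is explicit:
$$\eta_2(x)=\theta_{02}\,\frac{1-u_0(x)/u_1(x)}{\mathbb E_0[1-u_0/u_1]}.$$

**Theorem 3** (One Population Fewer Does Not Suffice). *Consider only $r$ populations, with linearly independent shift vectors. Take a model in which the entries of $\eta$ and $T$ are bounded away from 0 and 1, and the domain contains $rK$ disjoint sets of positive mass. Arbitrarily close to it, uniformly in $x$, there are two models with the same $D_j,u_j,\theta_j$ and different posteriors. If $\eta$ is uniform, their Bayes classifiers differ on a set of positive mass.*

*Proof.* Let $H_\eta$ be the invertible matrix whose columns are the vectors $q_j$ of the $r$ populations. For $\eta'$ uniformly close to $\eta$, put
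$$T'=TH_\eta H_{\eta'}^{-1}.\tag{6}$$
Its entries lie in $(0,1)$. In the general case its columns sum to one, because those of each factor do. Keeping the $D_j$ and $t_j$, the pair $(\eta',T')$ thus defines a model with the same $u_j$.

Let $E_1,\dots,E_{rK}$ be the disjoint sets. For $b$ on a small sphere in $\mathbb R^{rK}$, take $\eta'=\eta+\sum_ib_i\mathbb 1_{E_i}(\mathbf e_1-\mathbf e_2)$. The class-priors define a continuous map from this sphere to $\mathbb R^{r(K-1)}$. Since $r(K-1)\le rK-1$, the Borsuk–Ulam theorem gives $b$ and $-b$ with equal class-priors. If $\eta$ is uniform and $b_i\ne0$, their Bayes labels differ on $E_i$. □

**Remark 2.** The class-priors cannot be dropped from Theorem 2. Assume the same bounds on $\eta$ and $T$. For $S'$ near $S$, solve $S'\eta'=S\eta$ and apply (6) to populations $1,\dots,r$, computing the last factor from $(\eta',S')$. By (2), all $r+1$ functions $u_j$ are unchanged.

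## 5 Learning from Incomplete and Inaccurate Supervision with Class-Priors

Since $T$ is irregular, the functions $u_j$ cannot be estimated from a limited number of labels. We instead test weighted averages of (2), with weights supplied by the unlabeled data.

### 5.1 Learning from Inaccurate Supervision with Balancing Weights

**Notations and Settings.** Let $\mathcal S_\gamma$ be the compact set of $S'\in\mathcal S$ such that $\gamma\le|S'_{jk}|\le1/\gamma$, and $\|S'v\|\ge\gamma\|v\|$ for all $v\perp\mathbf 1$. A model is *$\gamma$-regular* if $S\in\mathcal S_\gamma$ and, for all $x$, $j$ and $k$,
$$\eta_k(x)\ge\gamma,\qquad \gamma\le\sigma_j(x)\le1/\gamma,\qquad \langle\operatorname{sgn}v,T(x)v\rangle\ge\gamma\|v\|.\tag{7}$$
The last inequality is required for $v\perp\mathbf 1$ under general noise, and for $v\in\mathbb R$ under one-sided noise. For two classes, it says that the flip probabilities sum to at most $1-\gamma$. For any $K$, it holds if every $T_{kk}\ge(1+\gamma)/2$.

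A model is *$L$-stable* if $\|S'-S\|\le L\|\Phi(S')-\Phi(S)\|$ for all $S'\in\mathcal S_\gamma$.

**Lemma 1.** *In each case of Theorem 2, a $\gamma$-regular model is $L$-stable for some finite $L$. If the noise is one-sided, or if $\|\Delta\|$ is below a positive constant depending on $K$ and $\gamma$, then it is $L$-stable with $L$ depending only on $K$ and $\gamma$.*

For the rest of this section, the model is $\gamma$-regular and $L$-stable, and $C,c$ denote positive constants depending only on $K,\gamma,L$.

A *candidate* is a pair $\omega=(f,S')$, where $f$ is a posterior with entries at least $\gamma$ and $S'\in\mathcal S_\gamma$. It has its own $\rho^\omega=S'f$ and its own matrix $H^\omega$, given by (3). For two candidates, put
$$v_{\omega,\omega'}=H^{\omega'}(\rho^{\omega'}-\rho^\omega),\qquad \psi_{\omega,\omega'}=\|v_{\omega,\omega'}\|\operatorname{sgn}v_{\omega,\omega'}.$$
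If $\omega'$ is the truth, the residual of $\rho^\omega$ in (2) is $Tv_{\omega,\omega'}$. By (7), this residual correlates positively with $\psi_{\omega,\omega'}$ for every admissible $T$.

**Definition 2** (Empirical Violation). Let $w_0,\dots,w_r$ be weight functions, and let $\hat{\mathbb E}_j$ average over the labeled sample of population $j$. Define
$$\hat A(\omega,\omega')=\hat{\mathbb E}_0\Big[w_0\Big(\langle\psi_{\omega,\omega'},z\rangle-\frac\gamma2\|v_{\omega,\omega'}\|^2\Big)\Big]-\sum_{j=1}^r\hat{\mathbb E}_j\big[w_j\rho_j^\omega\langle\psi_{\omega,\omega'},z\rangle\big].$$

### 5.2 Estimating the Weights via Incomplete Supervision

The weights should make the populations look alike. We use two constructions, neither of which needs labels.

**Ratio Weights.** On an arbitrary domain, put $w_0=1$. For $j\ge1$, let $w_j$ be any estimate of $\sigma_j$ with values in $[0,1/\gamma]$ that is computed from the unlabeled instances alone, for example by the methods of [19].

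**Matching Weights.** On a finite domain, let $M_j(x)$ count the occurrences of $x$ among all $m$ instances of population $j$. Put
$$w_j(x)=\min_iM_i(x)\,/\,M_j(x),\qquad\text{with } 0/0=0.$$

### 5.3 Our Approach

Let $\mathcal F$ consist of at most $2^d$ posteriors with entries at least $\gamma$, where $d\ge1$. Assume that one of them is uniformly within $n^{-1/2}$ of $\eta$. This allows covers of parametric classes. Let $\mathcal N\subset\mathcal S_\gamma$ be an $n^{-1/2}$-net of size at most $Cn^{K^2/2}$, and put $\mathcal C=\mathcal F\times\mathcal N$. The learner has three steps.

1. Choose $\hat\omega\in\arg\min_{\omega\in\mathcal C}\max_{\omega'\in\mathcal C}\hat A(\omega,\omega')$, and put $\hat\rho=\rho^{\hat\omega}$.
2. Form $\hat\Phi$ from the right side of (5), using $\hat\rho$ and $\hat{\mathbb E}_j$. Choose $\hat S\in\mathcal N$ minimizing $\|\Phi(\hat S)-\hat\Phi\|$.
3. Solve $\hat S\hat\eta(x)=\hat\rho(x)$ with $\sum_k\hat\eta_k(x)=1$, and predict $\hat g(x)=\arg\max_k\hat\eta_k(x)$.

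For $\delta\in(0,1)$, write $\zeta=(d+\log(n/\delta))/n$.

**Theorem 4** (Excess Risk on Arbitrary Domains). *With ratio weights, with probability at least $1-\delta$,*
$$R(\hat g)-R(g^*)\le C\Big(\sqrt\zeta+\max_j\|w_j-\sigma_j\|_{L^2(D_0)}\Big).$$

**Theorem 5** (Excess Risk on Finite Domains). *On a domain of $N$ points, with matching weights, with probability at least $1-\delta$,*
$$R(\hat g)-R(g^*)\le C\Big(\sqrt\zeta+\zeta^{\frac1{r+1}}(N/m)^{\frac r{r+1}}\Big).$$

**Remark 3.** In Theorem 4, the number of labels depends on the complexity of the clean posterior, and the number of unlabeled instances depends on that of the density ratios. The complexity of the noise does not enter.

The search over $\mathcal F$ can be avoided for two classes, because (4) preserves convexity in expectation.

**Corollary 2.** *Let $K=2$ and $\eta_1(x)=1/(1+e^{-\langle\beta^*,x\rangle})$, where $\|x\|_2\le1$ and $\|\beta^*\|_2\le\log(1/\gamma-1)$. Given the ratios $\sigma_j$, expected excess risk $Cn^{-1/4}$ is attained with a number of operations polynomial in $n$ and the dimension.*

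The proofs are in Supplements B–D.

## 6 Optimality

Theorem 5 is sharp, even if the learner is told the shift vectors and is given additional populations.

**Theorem 6** (Lower Bound). *Fix the type of noise, $J\ge r$, shift vectors $t_0,\dots,t_J$ in general position, and a sufficiently small $\gamma$. There are $L,c>0$ with the following property. For all $d\ge1$, $N\ge5d$ and $m\ge n\ge1$, there is a class $\mathcal F$ of $2^d$ posteriors on $N$ points such that every learner has*
$$\mathbb E[R(\hat g)]-R(g^*)\ge c\min\Big\{1,\ \sqrt{d/n}+(d/n)^{\frac1{r+1}}(N/m)^{\frac r{r+1}}\Big\}$$
*on some $\gamma$-regular, $L$-stable model with $\eta\in\mathcal F$. The learner may know all shift vectors and class-priors, and receives $m$ instances, $n$ of them labeled, from each of the $J+1$ populations.*

Here $S$ and $\Phi$ refer to the first $r+1$ populations. The proof is in Supplement E.

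**Remark 4.** Taking $\delta=1/n$ in Theorem 5 shows that the bounds match up to constants when $d\ge\log n$. At fixed small accuracy, a learner without unlabeled data needs order $d^{1/(r+1)}N^{r/(r+1)}$ labels. With $m\ge N$, order $d$ labels suffice. Letting $N\to\infty$ shows that some control of the density ratios, as in Theorem 4, is unavoidable.

## 7 Conclusion

Under a shared annotation process and factorizable shifts, instance-dependent noise need not be modelled. Noisy labels determine the posterior up to one matrix, class-priors determine that matrix, and unlabeled data remove the dependence of the label complexity on the domain size.

The learning bounds require a well-specified posterior bounded away from zero, and we have not optimized their dependence on $K$ and $\gamma$. Nearly deterministic labels, efficient multiclass algorithms and an empirical evaluation are left for future work.

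## Supplemental Material

### A. Proofs of Theorem 2 and Lemma 1

By Theorem 1, two models with the same observables have the same $\rho$. By (5), their shift matrices satisfy $\Phi(S')=\Phi(S)$. It suffices to deduce $S'=S$. Indeed, $S\eta=\rho$ and $\sum_k\eta_k=1$ then determine $\eta$, and $T=[u_1,\dots,u_r]H^{-1}$.

**Case 1.** For $S'=(1,s')$, the first component of $\Phi(S')$ is $\theta_{01}+s'\theta_{02}$. This gives uniqueness, and stability with $L=1/\theta_{02}$. In a $\gamma$-regular model, $1/\theta_{02}\le1/\gamma$.

**Case 2.** Let $b$ have entries $1/(S\theta_0)_j$, so that $W(S)=\theta_0b^\top+\Delta$. Then
$$S'\big(W(S')-W(S)\big)=\big(S'W(S')-SW(S)\big)+(S-S')\theta_0b^\top+(S-S')\Delta.$$
If $\Delta=0$ and $\Phi(S')=\Phi(S)$, the right side vanishes. Hence $W(S')=W(S)$ and $S'=S$.

Now let the model be $\gamma$-regular and let $S'\in\mathcal S_\gamma$. The inverse of $S'$ is bounded by compactness, and $\theta_{jk}\ge\gamma^3$. The same identity gives
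$$\|S'-S\|\le C\|W(S')-W(S)\|\le C'\big(\|\Phi(S')-\Phi(S)\|+\|\Delta\|\|S'-S\|\big),$$
with constants depending only on $K$ and $\gamma$. This proves stability when $\|\Delta\|\le1/(2C')$.

**Case 3.** Put $G=SW(S)$, whose diagonal entries equal one. Consider
$$\Psi:(S,\theta_1,\dots,\theta_K)\mapsto\big((G_{ij})_{i\ne j},\theta_1,\dots,\theta_K\big).$$
This is a rational map between spaces of dimension $2K(K-1)$. At the parameter values $\theta_j=\mathbf e_j$ we have $G_{ij}=S_{ij}/S_{jj}$, with smooth inverse $S_{ij}=G_{ij}/\sum_{i'}G_{i'j}$. Hence the Jacobian determinant of $\Psi$ is a nonzero rational function, and its zero set $Z$ is null.

The set $\Psi(Z)$ is null. So is $\Psi^{-1}(\Psi(Z))$, because $\Psi$ is a local diffeomorphism off $Z$. Take a point outside this last set. Its fibre contains no critical point, so the fibre is discrete and therefore countable. For each $S'\ne S$ in the fibre, the equation $(S'-S)\theta_0=0$ holds only on a null subset of the simplex.

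The exceptional parameters form a semialgebraic, hence measurable, set. By Fubini's theorem, for almost every $(S,\theta_0,\dots,\theta_K)$ the solution $S$ is unique and the differential of $\Phi$ at $S$ is injective. Injectivity gives stability near $S$. Uniqueness and compactness give it on the rest of $\mathcal S_\gamma$. □

### B. The Selection and Calibration Steps

Both lemmas allow any finite candidate set $\mathcal C$ chosen independently of the labeled sample. Put $\zeta'=\log(2|\mathcal C|/\delta)/n$.

**Lemma 2.** *Fix weights with $0\le w_0\le1$ and $0\le w_j\le1/\gamma$. Suppose the labeled instances of population $j$ are drawn independently from $P_j$, or without replacement from a list with empirical distribution $P_j$. Put $\nu=w_0P_0$, and suppose that $w_jP_j=(1+b_j)\nu$ with $|b_j|\le\gamma^{-2}$. Define*
$$\chi^2=\sum_j\int b_j^2\,d\nu,\qquad \alpha^2=\min_{(f,S')\in\mathcal C}\Big(\int\|f-\eta\|^2d\nu+\|S'-S\|^2\Big).$$
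*Then, with probability at least $1-\delta$,*
$$\int\|\hat\rho-\rho\|^2d\nu\le C(\alpha^2+\chi^2+\zeta').$$

*Proof.* Write $*=(\eta,S)$, and let $\omega^\circ$ attain $\alpha$. Every candidate has $|\rho_j^\omega|\ge\gamma$. By (3), the quantities $\rho^\omega$, $H^\omega$ and $(H^\omega)^{-1}$ are bounded, and the first two are Lipschitz in $(f(x),S')$. Consequently, $v_{\omega^\circ,*}$ and $v_{\omega,*}-v_{\omega,\omega^\circ}$ have $L^2(\nu)$ norm at most $C\alpha$, for every $\omega$. For general noise, each $v_{\omega,\omega'}$ is orthogonal to $\mathbf 1$, so (7) applies to it.

Put $Q=Q(\omega,\omega')=\int\|v_{\omega,\omega'}\|^2d\nu$. By (2),
$$\mathbb E\hat A(\omega,\omega')=\int\langle\psi_{\omega,\omega'},Tv_{\omega,*}\rangle d\nu-\frac\gamma2Q-\sum_{j\ge1}\int b_j\rho_j^\omega\langle\psi_{\omega,\omega'},u_j\rangle d\nu.$$
By Cauchy–Schwarz, the last sum has absolute value at most $C\chi\sqrt Q$.

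Each summand in $\hat A$ is bounded by $C$ and has second moment at most $CQ$. Bernstein's inequality and a union bound give, with probability $1-\delta$ and for all pairs,
$$|\hat A-\mathbb E\hat A|\le C\big(\sqrt{Q\zeta'}+\zeta'\big).$$
This also holds without replacement. By [20, Theorem 4], a convex function of a sample sum has no larger expectation without replacement than with it. Apply this to $\exp\sum_i\log\varphi(x_i)$, where $\varphi(x)$ is the conditional moment generating function of one summand.

Let $B=\alpha+\chi+\sqrt{\zeta'}$. On this event, for all $\omega$ and $\omega'$,
$$\hat A(\omega^\circ,\omega')\le-\frac\gamma2Q(\omega^\circ,\omega')+CB\sqrt{Q(\omega^\circ,\omega')}+CB^2\le C'B^2,$$
$$\hat A(\omega,\omega^\circ)\ge\frac\gamma2Q(\omega,\omega^\circ)-CB\sqrt{Q(\omega,\omega^\circ)}-CB^2\ge\frac\gamma4Q(\omega,\omega^\circ)-C'B^2.$$
The second line uses (7). By the choice of $\hat\omega$, we have $\hat A(\hat\omega,\omega^\circ)\le\max_{\omega'}\hat A(\omega^\circ,\omega')$, so $Q(\hat\omega,\omega^\circ)\le CB^2$. The bound on $(H^{\omega^\circ})^{-1}$ and the triangle inequality finish the proof. □

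**Lemma 3.** *With probability at least $1-\delta$,*
$$R(\hat g)-R(g^*)\le C\big(\mathbb E_0\|\hat\rho-\rho\|+\sqrt{\zeta'}\big).$$

*Proof.* Apply Hoeffding's inequality to the coordinates of $\rho^\omega$ and $\rho^\omega/\rho_j^\omega$, for all $\omega\in\mathcal C$. Since $D_j\le D_0/\gamma$, equation (5) gives
$$\|\hat\Phi-\Phi(S)\|\le C\big(\mathbb E_0\|\hat\rho-\rho\|+\sqrt{\zeta'}\big).$$
The map $\Phi$ is Lipschitz on $\mathcal S_\gamma$. Stability and the choice of $\hat S$ therefore give
$$\|\hat S-S\|\le L\big(2\|\hat\Phi-\Phi(S)\|+Cn^{-1/2}\big).$$
Because $\hat\eta-\eta\perp\mathbf 1$,
$$\gamma\|\hat\eta-\eta\|\le\|\hat S(\hat\eta-\eta)\|\le\|\hat\rho-\rho\|+\|\hat S-S\|.$$
Finally, a plug-in classifier has excess risk at most $\mathbb E_0\|\hat\eta-\eta\|$. □

### C. Proofs of Theorems 4 and 5

For $\mathcal C=\mathcal F\times\mathcal N$, we have $\alpha^2\le2/n$ and $\zeta'\le C\zeta$. Each event below is taken with failure probability $\delta/3$.

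For Theorem 4, condition on the unlabeled instances. Apply Lemma 2 with $P_j=D_j$, $\nu=D_0$ and $b_j=w_j/\sigma_j-1$. Then apply Lemma 3.

For Theorem 5, condition on the counts $M_j$. The labeled instances are then drawn without replacement from $P_j=M_j/m$. The matching weights give $w_jP_j=\nu$ for every $j$, where $\nu(x)=\min_iM_i(x)/m$. Lemma 2 yields
$$\int\|\hat\rho-\rho\|^2d\nu\le C\zeta.\tag{8}$$

We next compare $\nu$ with the deterministic measure
$$\bar\nu(x)=D_0(x)\min\{1,mD_0(x)\}^r.$$
Split each point $x$ of positive mass into $k_x=\lceil mD_0(x)\rceil$ cells, and send every instance at $x$ to a uniformly random cell. Put $\lambda_x=mD_0(x)/k_x$, which lies between $\frac12\min\{1,mD_0(x)\}$ and 1. Each population visits a given cell with probability at least $1-e^{-\gamma\lambda_x}\ge\gamma\lambda_x/2$.

Call a cell *full* if all $r+1$ populations visit it. The number of full cells at $x$ is at most $m\nu(x)$. Its expectation is at least $k_x(\gamma\lambda_x/2)^{r+1}\ge cm\bar\nu(x)$.

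Occupancy counts of independently thrown balls are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [21]. Hence the indicators $I_i$ of full cells are negatively associated. For $X=\sum_ia_iI_i$ with $a_i\in[0,1]$, it follows that
$$\mathbb Ee^{-X}\le\prod_i\mathbb Ee^{-a_iI_i}\le e^{-\mathbb EX/2}.$$
For a cell at $x$, take $a_i=\|\rho^\omega(x)-\rho(x)\|^2/C$. By Markov's inequality and a union bound, $X\ge\mathbb EX/2-\log(3|\mathcal C|/\delta)$ for all $\omega$. Together with (8) and $m\ge n$, this gives
$$\int\|\hat\rho-\rho\|^2d\bar\nu\le C\zeta.$$

Put $\tau=\zeta^{1/(r+1)}(N/m)^{r/(r+1)}$. Points with $D_0(x)\le\tau/N$ contribute at most $C\tau$ to $\mathbb E_0\|\hat\rho-\rho\|$. Over the remaining points,
$$\sum_x\frac{D_0(x)^2}{\bar\nu(x)}\le\sum_x\big(D_0(x)+m^{-r}D_0(x)^{1-r}\big)\le1+\tau^{1-r}(N/m)^r=1+\frac{\tau^2}\zeta.$$
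Cauchy–Schwarz now gives $\mathbb E_0\|\hat\rho-\rho\|\le C(\sqrt\zeta+\tau)$. Lemma 3 completes the proof. □

### D. Proof of Corollary 2

By (3) and (7), $\kappa=\det T\det H$ has constant sign and $|\kappa|\ge c$. Let $f_\beta$ be the logistic posterior with parameter $\beta$, and put
$$F(\beta)=\mathbb E_0\big[-|\kappa(x)|\log f_{\beta,y}(x)\big].$$
This function is convex. By Pinsker's inequality, $F(\beta)-F(\beta^*)\ge c\,\mathbb E_0\|f_\beta-\eta\|^2$.

For each $S'\in\mathcal N$ and each possible sign of $\kappa$, run projected stochastic gradient descent on the parameter ball. Use half of the labeled data and the gradients supplied by (4), with $S'$ in place of $S$. For the nearest $S'$ and the correct sign, these gradients have norm at most $C$ and bias at most $Cn^{-1/2}$.

Projected gradient descent with bounded gradients on a bounded convex set has linear regret $O(\sqrt n)$ [22]. By convexity, the averaged iterate $\bar\beta$ therefore satisfies $\mathbb EF(\bar\beta)-F(\beta^*)\le Cn^{-1/2}$.

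Let $\mathcal C$ consist of the polynomially many resulting pairs $(f_{\bar\beta},S')$. Then $\mathbb E\alpha^2\le Cn^{-1/2}$. Run the three steps of Section 5.3 on the other half of the data with $w_j=\sigma_j$, and apply Lemmas 2 and 3 with $\delta=1/(2n)$. □

### E. Proof of Theorem 6

Constants here depend on $K$, $J$, $\gamma$ and the shift vectors. We build groups of four points that reveal nothing about their Bayes labels unless they receive at least $r+1$ examples, one of which is labeled.

**Step 1: Hiding a perturbation from any $r$ populations.** For small $|\epsilon|$, let $\eta^\epsilon=\mathbf 1/K+\epsilon(\mathbf e_1-\mathbf e_2)$, with corresponding vectors $q_j^\epsilon$. For each $r$-element set $I\subseteq\{0,\dots,J\}$, the matrix $H_I^\epsilon=[q_j^\epsilon]_{j\in I}$ is invertible. Put
$$A_I^\epsilon=H_I^0(H_I^\epsilon)^{-1}=\mathrm{Id}+O(|\epsilon|).$$
Let $\mathbb T$ be the affine space of matrices with unit column sums, or $\mathbb R$ for one-sided noise. Right multiplication by $A_I^\epsilon$ preserves $\mathbb T$, and
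$$(TA_I^\epsilon)\,q_j^\epsilon=Tq_j^0\qquad\text{for all }j\in I.\tag{9}$$

**Step 2: Combining the sets $I$.** Let $p$ be uniform on a product grid in $[1/2,3/2]^{J+1}$ with $r+1$ values per coordinate. Monomials of degree at most $r$ are linearly independent on this grid. Let $V_I$ be the span of those that contain some $p_j$ with $j\notin I$.

Each such monomial uses at most $r$ variables, so it is missing from some $V_I$. Thus $\bigcap_IV_I=\{0\}$, and the orthogonal complements of the $V_I$ span all functions on the grid. We can therefore choose functions $\phi_I$ with
$$\sum_I\phi_I=1,\qquad \mathbb E[\phi_I(p)\Pi(p)]=0\quad\text{for all }\Pi\in V_I.\tag{10}$$

**Step 3: A distribution on the noise.** Let $O\subset\mathbb T$ be the nonempty open set on which all entries exceed $1/(8K)$ and the diagonal entries lie in $(2/3,5/6)$. Its members satisfy the noise condition in (7) with $\gamma=1/3$. They also give every noisy label probability at least $c$.

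Fix $\bar T\in O$. Fix a finite set $\mathcal G\subset O\times O$ on which no nonzero polynomial function on $\mathbb T^2$ of degree at most $r$ vanishes identically. Evaluations at the points of $\mathcal G$ then span the dual of this polynomial space.

Write $\operatorname{avg}$ for the uniform average over $(T,T')\in\mathcal G$. There are weights $\mu_{\epsilon,p}$ on $\mathcal G$ such that every polynomial $F$ of degree at most $r$ satisfies
$$\int F\,d\mu_{\epsilon,p}=\sum_I\phi_I(p)\operatorname{avg}F(TA_I^\epsilon,\,T'A_I^{-\epsilon}).\tag{11}$$
As a linear functional, the right side is within $O(|\epsilon|)$ of $\operatorname{avg}$. We may therefore take every weight to be $1/|\mathcal G|+O(|\epsilon|)$. Taking $F=1$ shows that the weights sum to one. For small $|\epsilon|$, they form a probability distribution.

**Step 4: The models.** Fix a small $\epsilon>0$ and $\tau\in(0,1]$. Form $N'=d\lfloor(N-1)/(4d)\rfloor\ge N/10$ disjoint *units* of four points, and divide them equally among $d$ blocks. Every unit has mass $\tau/N'$ in every population. The other points share the remaining mass equally, and have posterior $\eta^0$ and noise $\bar T$.

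Give each block an independent uniform sign. For each unit in a block with sign $\xi$, independently draw $p$ and then $(T,T')\sim\mu_{\xi\epsilon,p}$. Define its points as follows.

| Point | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Relative mass in population $j$ | $p_j/4$ | $p_j/4$ | $(2-p_j)/4$ | $(2-p_j)/4$ |
| Posterior | $\eta^{\xi\epsilon}$ | $\eta^{-\xi\epsilon}$ | $\eta^{\epsilon}$ | $\eta^{-\epsilon}$ |
| Noise | $T$ | $T'$ | $\bar T$ | $\bar T$ |

Let $\mathcal F$ consist of the $2^d$ resulting posteriors. Every realization is $\gamma$-regular for small $\gamma$. In every population, each unit gives equal mass to $\eta^\epsilon$ and $\eta^{-\epsilon}$. Hence the class-priors are the same for all realizations. They satisfy $\Delta=O(\epsilon)$, so Lemma 1 gives $L$-stability.

**Step 5: Units with at most $r$ examples are uninformative.** The assignment of examples to units is independent of the signs and of all variables $(p,T,T')$. Condition on this assignment. Given the signs, observations in different units are independent.

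Consider a unit with at most $r$ examples, and fix an outcome for their positions and observed labels. Given $(p,T,T')$, its probability has the form
$$\Pi(p)\,F^{\xi\epsilon}(T,T').$$
Here $F^{\xi\epsilon}$ is the product of the label probabilities of the labeled examples at points 1 and 2. The factor $\Pi$ contains everything else and does not depend on $\xi$. Both factors are polynomials of degree at most $r$.

Fix $I$. If all examples contributing to $F^{\xi\epsilon}$ come from populations in $I$, then (9) gives
$$F^{\xi\epsilon}(TA_I^{\xi\epsilon},T'A_I^{-\xi\epsilon})=F^0(T,T').$$
Otherwise $\Pi$ is divisible by some $p_j$ with $j\notin I$, and $\mathbb E[\phi_I\Pi]=0$ by (10). Using (11), the probability of the outcome is therefore
$$\sum_I\mathbb E[\phi_I\Pi]\operatorname{avg}F^{\xi\epsilon}(TA_I^{\xi\epsilon},T'A_I^{-\xi\epsilon})=\sum_I\mathbb E[\phi_I\Pi]\operatorname{avg}F^0=\mathbb E[\Pi]\operatorname{avg}F^0.$$
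This does not depend on $\xi$.

**Step 6: The other units.** A unit without labeled examples is also uninformative, because positions depend only on $p$. For a unit with $k\ge1$ labeled examples, reveal $(p,T,T')$. This can only increase the Kullback–Leibler divergence between the two signs. The revealed variables contribute $O(\epsilon^2)$ by Step 3, the positions contribute nothing, and each label contributes $O(\epsilon^2)$. The total is at most $Ck\epsilon^2$.

A labeled example lands in a given block with probability $\tau/d$. Its unit contains at least $r$ other examples with probability at most $\min\{1,((J+1)m\tau/N')^r\}$. Hence the laws of the data under two sign vectors that differ in one block satisfy
$$\mathrm{KL}\le C\epsilon^2\,\frac{n\tau}{d}\,\min\{1,(m\tau/N)^r\}.\tag{12}$$

**Step 7: The excess risk.** Suppose that the right side of (12) is at most $1/2$. By Pinsker's inequality, every guess of a block's sign is wrong with probability at least $1/4$. Point 1 of each unit has Bayes label 1 or 2 according to that sign. Its mass is at least $\tau/(8N')$, and any other prediction there has conditional excess risk at least $\epsilon$. The average excess risk is therefore at least $\epsilon\tau/32$, and some realization attains at least this value.

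For a small constant $c_0$, both of the following choices make (12) at most $1/2$:
$$\tau=1,\qquad \epsilon=c_0\min\{1,\sqrt{d/n}\};$$
$$\epsilon=c_0,\qquad \tau=\min\big\{1,(d/n)^{\frac1{r+1}}(N/m)^{\frac r{r+1}}\big\}.$$
Taking the choice with the larger value of $\epsilon\tau$ proves the theorem. □
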